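# Residual balancing in a primal-dual splitting algorithm with convex combination: exact rate exponents and divergent examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Yang, Bai and Cao proposed a primal-dual splitting algorithm for composite monotone inclusions with a convex combination parameter $\theta$ and a relaxation parameter $\eta$. They also proposed a heuristic that changes $(\theta,\eta)$ whenever the ratio of the primal and dual steps leaves a dead zone $(r_-,r_+)$. With fixed admissible parameters, the iterates converge weakly and the squared residual is $o(1/N)$. We determine how much of this survives when adaptation is never switched off.

Consider rules that move between neighbors in a finite list of admissible pairs, test the current residual, and change $\theta/\eta$ by factors smaller than $r_+/r_-$. For these rules the squared residual is $O(N^{-\alpha})$ and the iterates are $O(N^{1-\alpha})$, with an explicit $\alpha\in(0,1/2)$. When $\tau\sigma\|K\|^2\ge1$, linear examples show that neither exponent can be improved. In particular, the iterates can be unbounded in $\ell^2$.

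The lower bounds also hold for rules that test the previous residual, and for the factor $r_+/r_-$ itself. This refutes convergence of the original heuristic, run in fixed-point form with its published constants. For every $\tau\sigma\|K\|^2\in[1,4)$, we give an initial pair and a solvable linear problem in $\ell^2$ on which the parameters remain admissible, the residual stays away from zero, and the distance to the solution set grows linearly.

**Keywords:** Primal-dual splitting algorithm · composite monotone inclusion · residual balancing · worst-case rate · counterexample

**Mathematics Subject Classification:** 47H05 · 49M29 · 65K10 · 65Y20

## 1 Introduction

Let $\mathcal H$ and $\mathcal G$ be real Hilbert spaces. We consider the composite monotone inclusion problem

$$\text{find } x\in\mathcal H \text{ with } 0\in A(x)+K^*B(Kx), \tag{1.1}$$

where $A$ and $B$ are maximally monotone and $K:\mathcal H\to\mathcal G$ is bounded and linear. A primal-dual splitting algorithm (PDSA) solves (1.1) together with its dual, using only $K$, $K^*$ and the resolvents $J_{\tau A}$ and $J_{B/\sigma}$. Its speed depends on how progress is shared between the primal and dual variables. In practice this is often regulated by *residual balancing*: the parameters are changed whenever one of the two residuals becomes much larger than the other.

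### 1.1 Related work

The PDSA of Chambolle and Pock [3] was extended to monotone inclusions by Vũ [15]. Chang, Yang, Bai and Cao [4] introduced a variant with a convex combination parameter $\theta$ and a relaxation parameter $\eta$. They proved weak convergence when

$$\theta,\eta\in(0,2),\qquad \tau\sigma\|K\|^2<(2-\theta)(2-\eta). \tag{1.2}$$

Under a stronger condition they proved that the squared fixed-point residual is $o(1/N)$. This rate also follows from their main inequality under (1.2) alone; see Lemma 2.2. In [4, Section 5.3] they proposed a balancing rule for $(\theta,\eta)$, reported good numerical results, and left it without a convergence theory.

Residual balancing was used by He, Yang and Wang [10] for the penalty parameter of ADMM; see also [16]. It was adapted to primal-dual step sizes by Goldstein et al. [8] and developed further by Fercoq [7]. The standard convergence argument requires the changes of the parameters to be summable, as in the theory of variable metric quasi-Fejér sequences [6]. In [8], for example, the size of the adjustment is reduced geometrically each time it is used.

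Variable relaxation has recently been studied for ADMM [11] and for extended Douglas–Rachford splitting [13]. We know of no published result that identifies the worst-case rate of a balancing rule whose adjustments do not diminish.

### 1.2 Motivation and contributions

The rule of [4] differs from step size balancing in one useful respect. It leaves both resolvents unchanged, so the method becomes $z_{n+1}=z_n-P_nR(z_n)$ with a single residual map $R$ and a varying diagonal matrix $P_n$. We use this structure to find out how far the guarantees for fixed parameters extend to adaptive ones.

- **(i) Convergence of the residual without summability.** Suppose that the parameters stay in a compact subset of (1.2). If the rule tests the current residual and changes $\theta/\eta$ by factors at most $\beta<r_+/r_-$, then the residual tends to zero at a polynomial rate. For rules that test the previous residual, the same holds when $\beta$ is close enough to $1$ (Theorem 4.2).

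- **(ii) Exact exponents.** For rules of the first kind that move along a finite list of pairs, we obtain the bounds $O(N^{-\alpha})$ for the squared residual and $O(N^{1-\alpha})$ for the iterates, with $\alpha$ in closed form (Theorem 4.1). Both exponents are exact when $\tau\sigma\|K\|^2\ge1$ (Theorem 5.1 and Corollary 6.1). For the dead zone $(4/5,5/4)$ used in [4], one always has $\alpha<9/50$.

- **(iii) Failure of the original heuristic.** The exponent vanishes when the factor reaches $r_+/r_-$. The heuristic of [4] has a cycle with exactly this factor. For $\tau\sigma\|K\|^2\in[1,4)$, started on this cycle, it diverges on a solvable linear problem in $\ell^2$ (Corollary 6.2).

Several ingredients are borrowed. The upper bounds are in the spirit of hysteresis switching [12] and multiple Lyapunov functions [2]. The examples use Spingarn's partial inverse [14], the classical mechanism of parametric resonance, and the three-site case of perfect state transfer [5]. They end with a slow rotation, which is the worst case of the proximal point algorithm [9].

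### 1.3 Organization

Section 2 collects notation and the facts needed from [4]. Section 3 defines the adaptive algorithm and the exponent $\alpha$. Section 4 proves the upper bounds, and Section 5 constructs the examples. Section 6 draws the consequences, and Section 7 concludes with the cases that remain open. One combinatorial lemma is proved in the appendix.

## 2 Preliminaries

For a self-adjoint operator $M$ we write $\|z\|_M^2=\langle z,Mz\rangle$. The letters $c$ and $C$ denote positive constants that may change from line to line, and $a\asymp b$ means $ca\le b\le Ca$. We recall that a firmly nonexpansive map with full domain is the resolvent of a maximally monotone operator [1, Chapter 23].

Fix $\tau,\sigma,L>0$ and put $\gamma=\tau\sigma$. An *instance* is a problem (1.1) satisfying the following assumption.

**Assumption 2.1.** We have $\|K\|=L$, and there is a primal-dual solution, that is, a pair $(x,y)$ with $-K^*y\in A(x)$ and $y\in B(Kx)$.

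An instance is *linear* if the graphs of $A$ and $B$ are linear subspaces. A pair $p=(\theta,\eta)$ is *admissible* if it satisfies (1.2). To such a pair we associate

$$P=\begin{pmatrix}\theta I&0\\0&\eta\gamma I\end{pmatrix},\qquad\text{and we set}\qquad \Phi=\begin{pmatrix}2I&\gamma K^*\\ \gamma K&2\gamma I\end{pmatrix}.$$

Likewise $P'$ and $P_n$ correspond to $p'$ and $p_n$. On any compact set of admissible pairs, $\Phi-P\succeq cI$ with $c$ independent of the instance.

For $z=(v,u)\in\mathcal H\times\mathcal G$, define

$$x=J_{\tau A}\big(v-K^*(\gamma Kv-u)\big),\quad w=J_{B/\sigma}(Kv+Kx-u/\gamma),\quad R(z)=(v-x,\;Kx-w). \tag{2.1}$$

By [4, Lemma 3.1], the PDSA with convex combination is the iteration $z_{n+1}=z_n-PR(z_n)$. We write $\mathcal Z$ for the set of zeros of $R$.

**Lemma 2.1** ([4, Proposition 3.1 and Lemma 4.1]). *A point $(v,u)$ lies in $\mathcal Z$ if and only if $(v,\sigma Kv-u/\tau)$ is a primal-dual solution. Moreover, for all $z$ and $\bar z$,*

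$$2\langle R(z)-R(\bar z),z-\bar z\rangle\ge\|R(z)-R(\bar z)\|_\Phi^2. \tag{2.2}$$

Inequality (2.2) is the inequality of [4, Proposition 3.1] with the squares expanded.

**Lemma 2.2.** *If $z^+=z-PR(z)$ and $z^\star\in\mathcal Z$, then*

$$\|z^+-z^\star\|_{P^{-1}}^2\le\|z-z^\star\|_{P^{-1}}^2-\|R(z)\|_{\Phi-P}^2, \tag{2.3}$$

$$\|R(z^+)\|_P^2\le\|R(z)\|_P^2-\|R(z^+)-R(z)\|_{\Phi-P}^2. \tag{2.4}$$

*Proof.* For (2.3), expand the left side and apply (2.2) to $z$ and $z^\star$. For (2.4), let $h=R(z^+)-R(z)$. Then

$$\|R(z^+)\|_P^2=\|R(z)\|_P^2-2\langle h,z^+-z\rangle+\|h\|_P^2,$$

and we apply (2.2) to $z^+$ and $z$. ∎

For a fixed admissible pair, $\|R(z_n)\|_P^2$ is therefore summable and nonincreasing, hence $o(1/n)$.

## 3 An adaptive PDSA and its properties

### 3.1 A basic adaptive scheme

Fix a dead zone $(r_-,r_+)$ with $0<r_-<r_+<\infty$. For a nonzero residual $R=(d,e)$, the ratio of the primal and dual components of the step $PR$ is

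$$r(p,R)=\frac{\theta\|d\|}{\eta\gamma\|e\|}\in[0,\infty].$$

---

**Algorithm 3.1** (Adaptive PDSA with lag $\ell\in\{0,1\}$). Write $R_n=R(z_n)$.

*Step 0.* Choose $z_0$ and an admissible pair $p_0$. Set $z_1=z_0-P_0R_0$ and $n=1$.

*Step 1.* Compute $r_n=r(p_{n-1},R_{n-\ell})$. If $r_n\in(r_-,r_+)$, or if $R_{n-\ell}=0$, set $p_n=p_{n-1}$. Otherwise choose $p_n$ by a given rule.

*Step 2.* Set $z_{n+1}=z_n-P_nR_n$, increase $n$ by one, and go to Step 1.

---

For $\ell=1$ we have $r_n=\|v_n-v_{n-1}\|/\|u_n-u_{n-1}\|$, which is the quantity tested in [4]. The choice $\ell=0$ tests the step that is about to be taken. It needs no additional resolvent evaluation, because $R$ does not depend on $(\theta,\eta)$.

We always vary the parameters in this fixed-point form, which is the form used to motivate the heuristic in [4]. In the original variables, it means that one pair is used for an extrapolation, the dual update that follows it, and the next convex combination.

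**Definition 3.1.** A *balancing rule with jump bound* $\beta>1$ multiplies $\theta/\eta$ by a factor in $[1,\beta]$ when $r_n\le r_-$, and by a factor in $[1/\beta,1]$ when $r_n\ge r_+$.

A *ladder rule* is given by a finite list of at least two admissible pairs, ordered by strictly increasing $\theta/\eta$. It starts at a pair of the list. It moves to the next pair when $r_n\le r_-$ and to the previous pair when $r_n\ge r_+$. It stays where it is if the required neighbor does not exist.

### 3.2 The effect of a switch

Let $p=(\theta,\eta)$ and $p'=(\theta',\eta')$ be admissible, with

$$\beta=\beta(p,p'):=\frac{\theta'/\eta'}{\theta/\eta}>1.$$

Put $\underline\lambda=\eta'/\eta$ and $\overline\lambda=\theta'/\theta=\beta\underline\lambda$, and define

$$s_-=\frac{\gamma\eta\, r_-^2}{\theta},\quad s_+=\frac{\gamma\eta\, r_+^2}{\theta\beta^2},\quad q_\uparrow=\underline\lambda\,\frac{1+\beta s_-}{1+s_-},\quad q_\downarrow=\frac1{\underline\lambda}\,\frac{1+s_+}{1+\beta s_+}.$$

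The two quantities that govern the rates are

$$q=q_\uparrow q_\downarrow=\frac{(1+\beta s_-)(1+s_+)}{(1+s_-)(1+\beta s_+)},\qquad \alpha(p,p')=\frac{\log(1/q)}{\log(\beta/q)}. \tag{3.1}$$

Both $q_\uparrow$ and $1/q_\downarrow$ lie in $(\underline\lambda,\overline\lambda)$, so $q>1/\beta$. We write $\varphi(s)=s/(1+s)$.

**Lemma 3.1.** *For every $R\ne0$,*

$$r(p,R)\le r_-\iff\|R\|_{P'}^2\le q_\uparrow\|R\|_P^2,\qquad r(p',R)\ge r_+\iff\|R\|_P^2\le q_\downarrow\|R\|_{P'}^2. \tag{3.2}$$

*If $\beta=r_+/r_-$, then $q=1$ and $\alpha(p,p')=0$. If $\beta<r_+/r_-$, then $q<1$ and*

$$0<\alpha(p,p')\le\tfrac12\big(1-\beta r_-/r_+\big). \tag{3.3}$$

*Proof.* Let $s=\theta\|d\|^2/(\eta\gamma\|e\|^2)$. Then $r(p,R)^2=s\theta/(\gamma\eta)$ and $r(p',R)=\beta\, r(p,R)$. Also,

$$\|R\|_{P'}^2/\|R\|_P^2=\underline\lambda(1+\beta s)/(1+s),$$

which is strictly increasing in $s$. This proves (3.2).

Let $\rho=r_+/(\beta r_-)\ge1$, so that $s_+=\rho^2s_-$. Then

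$$\log(1/q)=\int_0^{\log\beta}\big[\varphi(\rho^2e^ys_-)-\varphi(e^ys_-)\big]\,dy.$$

The integrand vanishes if $\rho=1$. Otherwise it is positive and at most $(\rho-1)/(\rho+1)$, the maximum being attained at $e^ys_-=1/\rho$. Substitution in (3.1) gives (3.3). ∎

Thus, with lag zero, a round trip $p\to p'\to p$ multiplies the squared residual by at most $q$. It may multiply the squared distance to a solution by as much as $\beta$. The exponent $\alpha$ measures the competition between these two effects.

## 4 Convergence analysis of Algorithm 3.1

In this section the pairs $p_n$ lie in a compact set $\Theta_0$ of admissible pairs. Constants do not depend on the instance or on the initialization. We write $\Delta_n=|\log(\theta_n/\eta_n)-\log(\theta_{n-1}/\eta_{n-1})|$.

**Lemma 4.1.** *Let $\mu>0$, and let $\Psi:\Theta_0\to(0,\infty)$ be bounded and bounded away from zero. Suppose that $E_n=\Psi(p_n)\|R_n\|_{P_n}^2$ satisfies*

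$$E_n\le e^{-\mu\Delta_n/2}E_{n-1}\qquad(n\ge1). \tag{4.1}$$

*Put $\alpha=\mu/(1+\mu)$. Then, for every $z^\star\in\mathcal Z$ and $N\ge1$,*

$$\|R_N\|^2\le C\|z_0-z^\star\|^2N^{-\alpha},\qquad \|z_N-z^\star\|\le C\|z_0-z^\star\|N^{1-\alpha}. \tag{4.2}$$

*Proof.* Let $D_n=\sqrt{\theta_n\eta_n}\,\|z_n-z^\star\|_{P_n^{-1}}^2$. The two weights in this expression are $\sqrt{\eta_n/\theta_n}$ and $\gamma^{-1}\sqrt{\theta_n/\eta_n}$. Each changes by a factor of at most $e^{\Delta_n/2}$ at step $n$, so (2.3) yields

$$0\le D_n\le e^{\Delta_n/2}(D_{n-1}-cE_{n-1}).$$

Multiplying by the $1/\mu$-th power of (4.1), we obtain

$$D_nE_n^{1/\mu}\le D_{n-1}E_{n-1}^{1/\mu}-cE_{n-1}^{1/\alpha}. \tag{4.3}$$

Let $b_n=\|z_n-z^\star\|$. By (2.3), $\|R_n\|\le Cb_n$. Summing (4.3) gives $\sum_nE_n^{1/\alpha}\le Cb_0^{2/\alpha}$. Since $E_n$ is nonincreasing, the first bound follows.

Inequality (4.3) also gives $b_n^\mu\|R_n\|\le Cb_0^{1+\mu}$. Together with $b_{n+1}\le b_n+C\|R_n\|$ and $\|R_n\|\le Cb_n$, this implies

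$$b_{n+1}^{1+\mu}\le b_n^{1+\mu}+Cb_n^\mu\|R_n\|\le b_n^{1+\mu}+Cb_0^{1+\mu}.$$

The second bound follows, because $1/(1+\mu)=1-\alpha$. ∎

### 4.1 Convergence rate for ladder rules

**Theorem 4.1.** *Consider a ladder rule with $\ell=0$ in which all neighbors satisfy $\beta(p,p')<r_+/r_-$. Then (4.2) holds with $\alpha$ equal to the minimum of $\alpha(p,p')$ over all neighbors.*

*Proof.* Define $\Psi$ along the list by $\Psi(p')/\Psi(p)=\sqrt{q_\downarrow/q_\uparrow}$. By (3.2), a switch between $p$ and $p'$ at step $n$, in either direction, gives

$$E_n\le\sqrt q\;\Psi(p_{n-1})\|R_n\|_{P_{n-1}}^2.$$

By (2.4), the right side is at most $\sqrt q\,E_{n-1}$. Without a switch, (2.4) gives $E_n\le E_{n-1}$. Hence (4.1) holds with $\mu$ equal to the minimum of $\log(1/q)/\log\beta$ over all neighbors, and Lemma 4.1 applies. ∎

### 4.2 Convergence for general balancing rules

**Theorem 4.2.** *There is $\beta_0>1$, depending only on $\Theta_0$, $\gamma$, $L$ and $r_\pm$, with the following property. Consider a balancing rule with values in $\Theta_0$ and jump bound $\beta$. Suppose that either $\ell=0$ and $\beta<r_+/r_-$, or $\ell=1$ and $\beta\le\beta_0$. Then (4.2) holds for some $\alpha\in(0,1)$ that is independent of the instance.*

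*Proof.* Assume $\beta<r_+/r_-$. With $t=\log(\theta/\eta)$, define

$$\Psi(p)=\frac1\eta\exp\Big(-\int_0^t\varphi(\gamma r_-r_+e^{-y})\,dy\Big).$$

Fix the tested residual $R=R_{n-\ell}\ne0$. Let $a$ and $b$ be the squared norms of its primal and dual components. Then $\|R\|_P^2/\eta=e^ta+\gamma b$, and the logarithmic derivative of this expression in $t$ is $\varphi(e^ta/(\gamma b))$.

Now let $t$ be the value belonging to $p_{n-1}$, so that $a/(\gamma b)=\gamma r_n^2e^{-2t}$. If $r_n\le r_-$, replacing $p_{n-1}$ by $p_n$ changes $\log(\Psi(p)\|R\|_P^2)$ by at most

$$\int_0^{\Delta_n}\big[\varphi(\gamma r_-^2e^{-t+y})-\varphi(\gamma r_-r_+e^{-t-\Delta_n+y})\big]dy.$$

If $r_n\ge r_+$, the change is at most

$$\int_0^{\Delta_n}\big[\varphi(\gamma r_-r_+e^{-t+\Delta_n-y})-\varphi(\gamma r_+^2e^{-t-y})\big]dy.$$

In both integrals the second argument is at least $r_+/(\beta r_-)>1$ times the first. All arguments lie in a fixed compact subset of $(0,\infty)$. Therefore

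$$\Psi(p_n)\|R_{n-\ell}\|_{P_n}^2\le e^{-c_0\Delta_n}\Psi(p_{n-1})\|R_{n-\ell}\|_{P_{n-1}}^2 \tag{4.4}$$

for some $c_0>0$, which remains valid if $\beta$ is decreased. For $\ell=0$, (4.4) and (2.4) give (4.1).

For $\ell=1$, write $(\eta_{n-1}/\eta_n)P_n=P_{n-1}+\Xi$, where $\|\Xi\|\le C\Delta_n$. Let $h=R_n-R_{n-1}$. If $\beta$ is close to $1$, then (2.4) and Young's inequality give

$$\|R_n\|_{P_{n-1}+\Xi}^2-\|R_{n-1}\|_{P_{n-1}+\Xi}^2\le-c\|h\|^2+\|h\|_\Xi^2+2\langle h,\Xi R_{n-1}\rangle\le C\Delta_n^2\|R_{n-1}\|^2.$$

Combining this with (4.4), we get $E_n\le\exp(C\Delta_n^2-c_0\Delta_n)E_{n-1}$. This implies (4.1) once $C\log\beta\le c_0/2$. Lemma 4.1 completes the proof. ∎

## 5 Lower bounds for Algorithm 3.1

We say that admissible pairs $p,p'$ form a *cycle* of a rule if the rule moves from $p$ to $p'$ whenever $r_n\le r_-$, and from $p'$ to $p$ whenever $r_n\ge r_+$. Any two neighbors of a ladder rule form a cycle.

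**Theorem 5.1.** *Let $\gamma L^2\ge1$ and $\ell\in\{0,1\}$. Suppose that the rule has a cycle $p,p'$ with $1<\beta(p,p')\le r_+/r_-$, and let $p_0=p$. Put $\alpha=\alpha(p,p')$. For every $\varepsilon>0$ there is $a\in[\alpha,\alpha+\varepsilon]$, with $a=0$ if $\alpha=0$, such that the following hold.*

*(a) There are a linear instance on separable Hilbert spaces and a point $z_0$ for which $p_n\in\{p,p'\}$ for all $n$, and*

$$\|R_n\|\asymp n^{-a},\qquad \operatorname{dist}(z_n,\mathcal Z)\ge c\,n^{1-a}\qquad(n\ge1).$$

*(b) If $\alpha>0$, then for each $N\ge2$ there are a linear instance of dimension $O(\log N)$ and a point $z_0$ with $\operatorname{dist}(z_0,\mathcal Z)\le1$ and $\|R_N\|^2\ge cN^{-a}$. The constants do not depend on $N$.*

The instance consists of finitely many parallel chains of planar oscillators. Between two switches, the residual travels along one link of each chain. Its arrival triggers the next switch, which disconnects that link and connects the following one. The frequencies decrease geometrically along the chains, so a given residual corresponds to an ever larger distance from $\mathcal Z$.

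### 5.1 Reduction to a recursion with two metrics

**Lemma 5.1.** *Let $\gamma L^2\ge1$, and let $X$ be a real Hilbert space. Let $M,M'$ be bounded self-adjoint operators on $X$ with*

$$M'-\underline\lambda M\succeq c_0I,\qquad \overline\lambda M-M'\succeq c_0I\qquad(c_0>0). \tag{5.1}$$

*Let $S$ be bounded, linear and injective, with $\langle S\psi,\psi\rangle\ge\mu_0\|S\psi\|^2$ for some $\mu_0\ge\|M\|/\min\{\theta,\eta\}$. Let $\xi_0=S\psi_0$.*

*Then there are a linear instance with $\mathcal H=X^2\times\mathbb R$ and $\mathcal G=X\times\mathbb R$, and a point $z_0$ with $\|z_0\|\le C\|\psi_0\|$, that have the following property. Take any sequence $p_n\in\{p,p'\}$, let $M_n\in\{M,M'\}$ correspond to it, and define*

$$z_{n+1}=z_n-P_nR_n,\qquad \xi_{n+1}=(I-SM_n)\xi_n. \tag{5.2}$$

*Then $\operatorname{dist}(z_n,\mathcal Z)\ge c\|S^{-1}\xi_n\|$, and*

$$\|R_n\|_P^2=\|\xi_n\|_M^2+\theta\|\chi_n\|^2,\qquad \|R_n\|_{P'}^2=\|\xi_n\|_{M'}^2+\theta'\|\chi_n\|^2, \tag{5.3}$$

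*where*

$$\chi_0=0,\qquad\|\chi_{n+1}\|\le|1-\theta_n|\,\|\chi_n\|+C\|\xi_{n+1}-\xi_n\|. \tag{5.4}$$

*The constants depend only on $p,p',\gamma,c_0$ and bounds for $\|M\|$ and $\|M'\|$.*

*Proof.* The operators

$$Q_1=\frac{M'-\underline\lambda M}{\theta(\overline\lambda-\underline\lambda)},\qquad Q_2=\frac{\overline\lambda M-M'}{\eta\gamma(\overline\lambda-\underline\lambda)}$$

are uniformly positive. They satisfy $\theta Q_1+\eta\gamma Q_2=M$ and $\theta'Q_1+\eta'\gamma Q_2=M'$. Put $W\xi=(Q_1^{1/2}\xi,Q_2^{1/2}\xi)$ and $F=(F_1,F_2)=WSW^*$. Since $Q_1+\gamma Q_2\preceq\mu_0I$,

$$\langle Fh,h\rangle\ge\|F_1h\|^2+\gamma\|F_2h\|^2\qquad(h\in X^2). \tag{5.5}$$

Define a linear map $J$ on $X^2$ by

$$J(v',u/\sqrt\gamma)=\big(v'-F_1(v',u),\;\sqrt\gamma F_2(v',u)\big).$$

Inequality (5.5) says that $\langle Jh,h-Jh\rangle\ge0$ for all $h$. Thus $J$ is firmly nonexpansive, and $J=J_{\tau A}$ for a maximally monotone $A$ with linear graph.

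Let $K(v',v'')=v''/\sqrt\gamma$, and let $B$ be the normal cone of $\{0\}$. In (2.1), the argument of $J_{\tau A}$ is $(v',u/\sqrt\gamma)$, and $w=0$. Hence

$$R(v',v'',u)=\big((F_1,\;v''-\sqrt\gamma F_2),\;F_2\big),\qquad F=F(v',u).$$

Start at $v_0'=Q_1^{-1/2}\psi_0$, $u_0=0$ and $v_0''=\sqrt\gamma F_2(v_0',0)$. Put $\psi_n=W^*(v_n',u_n)$ and $\chi_n=v_n''-\sqrt\gamma F_2(v_n',u_n)$. Then $\psi_{n+1}=\psi_n-M_nS\psi_n$. It follows that $S\psi_n=\xi_n$ and $F(v_n',u_n)=W\xi_n$, which gives (5.3). Moreover,

$$\chi_{n+1}=(1-\theta_n)\chi_n-\sqrt\gamma\,Q_2^{1/2}(\xi_{n+1}-\xi_n),$$

which gives (5.4). Since $W$ and $S$ are injective, every zero of $R$ satisfies $W^*(v',u)=0$. This proves the distance bound.

Finally, to obtain $\|K\|=L$, append a scalar block with $K=L$, $A=0$ and $B$ the normal cone of $\{0\}$. Started at zero, this block stays at zero. ∎

### 5.2 Exact transfer and a schedule of weights

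We regard $\mathbb C^3$ as a real Euclidean space, and write $e_1,e_2,e_3$ for its standard complex basis. For $f>0$ define

$$\Sigma=\frac\pi{\sqrt2}\begin{pmatrix}0&1&0\\-1&0&1\\0&-1&0\end{pmatrix},\qquad D_f=\operatorname{Diag}(1,1,e^{if}),\qquad H_f=I+\frac{D_f\Sigma D_f^*}{if}.$$

The matrix $H_f$ is Hermitian, and $\|H_f-I\|=\pi/f$. With $\mathsf c=\cos(\pi t/2)$ and $\mathsf s=\sin(\pi t/2)$, differentiation verifies that

$$e^{-itfH_f}e_1=\big(\mathsf c^2e^{-ift},\;\sqrt2\,\mathsf s\mathsf c\,e^{-ift},\;\mathsf s^2e^{if(1-t)}\big). \tag{5.6}$$

This curve runs from $e_1$ to $e_3$ as $t$ runs over $[0,1]$, and $\|\cdot\|_{H_f}^2=1$ along it. The next lemma restores exact arrival after discretization and perturbation.

**Lemma 5.2.** *Fix $f>0$. For real-linear maps $\Gamma$ on $\mathbb C^3$ near $ifI$ and real $h$ near $0$, there are a Hermitian matrix $H$ and a number $\varsigma>0$ such that*

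$$e^{\mathcal L}e_1=\varsigma e_3,\qquad \mathcal L=h^{-1}\log(I-h\Gamma H),$$

*where $\mathcal L=-\Gamma H$ for $h=0$. The pair $(H,\varsigma)$ depends smoothly on $(\Gamma,h)$ and equals $(H_f,1)$ at $(ifI,0)$.*

*Proof.* The map $\mathcal L$ is smooth in $(\Gamma,h,H)$. By the implicit function theorem, it suffices to show that $(H,\varsigma)\mapsto e^{-ifH}e_1-\varsigma e_3$ has a surjective derivative at $(H_f,1)$.

The matrix $\Omega=ifH_f$ has eigenvalues $i(f-\pi)$, $if$ and $i(f+\pi)$. In a suitable orthonormal eigenbasis, taken in this order, $e_1$ has coordinates $(a_1,a_2,a_3)=(1/2,1/\sqrt2,1/2)$. The derivative of $e^{-\Omega}e_1$ in a skew-Hermitian direction $Y$ is $-e^{-\Omega}\widetilde Ye_1$, where

$$\widetilde Y=\int_0^1e^{t\Omega}Ye^{-t\Omega}\,dt.$$

In the eigenbasis, this integral multiplies the entries on the three central diagonals by nonzero numbers. So $\widetilde Y$ can be any tridiagonal skew-Hermitian matrix.

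Diagonal choices make $\widetilde Ye_1$ any purely imaginary vector. Real choices give $(a_2,-a_1,0)$ and $(0,a_3,-a_2)$. Together these span the real orthogonal complement of $e_1$, which $e^{-\Omega}$ maps onto that of $e_3$. The variable $\varsigma$ supplies the last direction. ∎

We number the intervals between switches by $j$ and call them *phases*. Even phases use $p$ and odd phases use $p'$. For $j\in\mathbb Z$ set

$$(q_j,I_j)=\begin{cases}\big(q_\uparrow,\;(\underline\lambda,\overline\lambda)\big),&j\text{ odd},\\[2pt] \big(q_\downarrow,\;(1/\overline\lambda,1/\underline\lambda)\big),&j\text{ even}.\end{cases}$$

Then $q_j\in I_j$ and $1/q_j\in I_{j+1}$. Since $q\le1$, we also have $q_{j+1}\le1/q_j$.

In phase $j$, let $\varrho$ be the squared norm of the tested residual for the inactive pair, divided by its squared norm for the active pair. There is $\delta_0>0$ such that $1/q_j+\delta_0\in I_{j+1}$ and

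$$\begin{aligned}&\varrho\le q_{j+1}&&\Longrightarrow\quad\text{the rule switches to the other pair of the cycle},\\ &q_{j+1}<\varrho<1/q_j+\delta_0&&\Longrightarrow\quad\text{the rule keeps the active pair}.\end{aligned} \tag{5.7}$$

The first line is (3.2). For the second, note that $\varrho$ is a strictly monotone function of the tested ratio. The value $\varrho=1/q_j$ corresponds to the ratio $r_+/\beta<r_+$ in even phases, and to $\beta r_->r_-$ in odd phases.

In the following lemma, $w_{kj}$ will be the share of the squared residual carried by chain $k$ in phase $j$, and $f_{kj}$ will be the angle through which that chain rotates.

**Lemma 5.3.** *There are numbers $g\in(\sqrt{q/\beta},1)$ arbitrarily close to $\sqrt{q/\beta}$, and for each of them compact sets $I_j^0\subset I_j$ depending only on the parity of $j$, with the following property.*

*For all $f_0\ge1$ and $\delta>0$, there are an integer $\bar k$ and arrays $w_{kj}>0$, $f_{kj}\ge f_0$ and $\lambda_{kj},\lambda'_{kj}\in I_j^0$, indexed by $1\le k\le\bar k$ and periodic in $j\in\mathbb Z$, such that*

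$$\sum_kw_{kj}=1,\qquad \lambda_{kj}w_{k,j-1}=q_jw_{kj},\qquad \lambda_{kj}\lambda'_{kj}f_{k,j-1}^2=g\,f_{kj}^2, \tag{5.8}$$

$$\sum_{k:\ \lambda_{kj}\ne\lambda'_{kj}}\big(w_{k,j-1}f_{k,j-1}^2+w_{kj}f_{kj}^2\big)\le\delta. \tag{5.9}$$

The proof is in the appendix. Chains with $\lambda_{kj}\ne\lambda'_{kj}$ are needed to reach the optimal exponent, but they make the tested ratio oscillate. Condition (5.9) ensures that they carry too little of the residual to trigger a switch.

### 5.3 Proof of Theorem 5.1

Choose $g$ from Lemma 5.3 so that

$$a=\frac{\log q}{2\log g}\in[\alpha,\alpha+\varepsilon].$$

Note that $a=0$ if $q=1$. The remaining constants are chosen in the order $\epsilon_0,\mu_0,f_0,\delta,\nu,T$.

**Step 1. The operators.** Let $X$ be the Hilbert sum of planes $U_{kj},V_{kj}\cong\mathbb C\cong\mathbb R^2$, for $1\le k\le\bar k$ and $j\ge0$. Put

$$X_{kj}=U_{kj}\oplus V_{kj}\oplus U_{k,j+1}.$$

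For $\kappa_j$ near $1$ and small $\nu\ge0$, define the real matrices

$$Z_{kj}=\begin{pmatrix}\sqrt{\kappa_j\lambda_{kj}}&\nu\\0&\sqrt{\lambda'_{kj}/\kappa_j}\end{pmatrix},\qquad \widehat Z_{kj}=\operatorname{Diag}(Z_{kj},I,I).$$

Write $M^{(j)}=M$ for even $j$ and $M^{(j)}=M'$ for odd $j$. Given Hermitian $3\times3$ matrices $H_{kj}$, define the block diagonal operators $M$ and $M'$ by

$$M^{(j)}=\widehat Z_{kj}^\top H_{kj}\widehat Z_{kj}\ \text{ on }X_{kj},\qquad M^{(j+1)}=\Big(q_{j+1}+\frac{\delta_0}2\Big)I\ \text{ on }V_{kj},\qquad M'=I\ \text{ on }U_{k0}. \tag{5.10}$$

If $\kappa_j=1$, $\nu=0$ and $H_{kj}=I$, both operators are diagonal. In that case (5.1) holds with a margin that depends only on $\delta_0$ and the sets $I_j^0$. Hence there is $\epsilon_0>0$, independent of the arrays, such that (5.1) holds with uniform constants whenever

$$|\kappa_j-1|\le\epsilon_0,\qquad \nu\le\epsilon_0,\qquad \|H_{kj}-I\|\le\epsilon_0.$$

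Fix $\mu_0$ as in Lemma 5.1, valid for all these choices, and put $f_0=\max\{1,2\pi/\epsilon_0\}$.

For a large number $T$, set

$$T_j=\lceil Tg^{-j/2}\rceil,\qquad \omega_{kj}=f_{kj}\,g^{j/2}/T.$$

Let $S$ act on $V_{kj}$ ($j\ge0$) and on $U_{k,j+1}$ ($j\ge-1$) as multiplication by $i\omega_{kj}/(1+i\mu_0\omega_{kj})$. Then $\langle S\psi,\psi\rangle=\mu_0\|S\psi\|^2$. On each of these planes, $|S^{-1}\xi|\ge|\xi|/\omega_{kj}$.

Every real $2\times2$ matrix $Z$ satisfies $Z\,i\,Z^\top=(\det Z)\,i$, where $i$ denotes rotation by $\pi/2$. By (5.8), $\omega_{k,j-1}\det Z_{kj}=\omega_{kj}$ for all values of $\kappa_j$ and $\nu$. Consequently,

$$\Gamma_{kj}:=T_j\,\widehat Z_{kj}S\widehat Z_{kj}^\top=if_{kj}I+O(1/T_j)\quad\text{on }X_{kj}.$$

Let $H_{kj}$, $\varsigma_{kj}$ and $\mathcal L_{kj}$ be given by Lemma 5.2 for $f=f_{kj}$ and $(\Gamma,h)=(\Gamma_{kj},1/T_j)$. They depend continuously on $\kappa_j$, and

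$$H_{kj}=H_{f_{kj}}+O(1/T_j),\quad \varsigma_{kj}=1+O(1/T_j),\quad \mathcal L_{kj}=-if_{kj}H_{f_{kj}}+O(1/T_j). \tag{5.11}$$

The arrays take finitely many values. So these estimates are uniform in $k$, $j$, $\kappa_j$ and large $T$. In particular, $\|H_{kj}-I\|\le\epsilon_0$ for large $T$, and Lemma 5.1 applies.

**Step 2. The limiting ratio.** In this step all $\kappa_j$ equal $1$. In view of (5.6), define for $t\in[0,1]$

$$\bar\varrho_j(t)=\sum_kw_{kj}\Big[\mathsf c^4\big|Z_{kj}^{-1}e^{-if_{kj}t}\big|^2+2\mathsf s^2\mathsf c^2\Big(q_{j+1}+\frac{\delta_0}2\Big)+\mathsf s^4\big|Z_{k,j+1}e^{if_{kj}(1-t)}\big|^2\Big].$$

By (5.8), $\bar\varrho_j(0)=1/q_j$ and $\bar\varrho_j(1)=q_{j+1}$ for every $\nu$.

First let $\nu=0$. Then $|Ze^{iy}|^2=\lambda+(\lambda'-\lambda)\sin^2y$, and the same holds for $Z^{-1}$ with the reciprocals of $\lambda$ and $\lambda'$. We also have $|\sin ft|\le f\mathsf s$ and $|\sin f(1-t)|\le f\mathsf c$. Therefore (5.9) gives

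$$\bar\varrho_j(t)-q_{j+1}=\mathsf c^4(1/q_j-q_{j+1})+\mathsf s^2\mathsf c^2\big(\delta_0+O(\delta)\big).$$

The constant in $O(\delta)$ depends only on the sets $I_j^0$. Choose $\delta$ so that this term is at most $\delta_0/2$ in absolute value, and fix the arrays of Lemma 5.3. Then $q_{j+1}<\bar\varrho_j\le1/q_j+3\delta_0/8$ on $(0,1)$.

For general $\nu$, differentiation gives

$$\bar\varrho_j'(0)=2\nu\sum_k\frac{w_{kj}f_{kj}}{\lambda_{kj}\sqrt{\lambda'_{kj}}},\qquad \bar\varrho_j'(1)=-2\nu\sum_kw_{kj}f_{kj}\sqrt{\lambda_{k,j+1}}.$$

Thus the change of $\bar\varrho_j$ caused by $\nu$ is $\nu$ times a smooth function of $(t,\nu)$. This function vanishes at $t=0$ and $t=1$, with positive slope at $0$ and negative slope at $1$. For small $\nu$ it is nonnegative on fixed neighborhoods of both endpoints. Outside these neighborhoods, the inequality $\bar\varrho_j>q_{j+1}$ has a positive margin. We can therefore fix a small $\nu>0$ such that, for all $j$,

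$$\bar\varrho_j'(0)>0>\bar\varrho_j'(1),\qquad q_{j+1}<\bar\varrho_j(t)<1/q_j+\delta_0/2\quad(0<t<1). \tag{5.12}$$

**Step 3. Tuning the switching times.** Let $n_j=T_0+\dots+T_{j-1}$. For the moment, prescribe $M_n=M^{(j)}$ for $n_j\le n<n_{j+1}$. Let $\xi_0$ have the component $\sqrt{w_{k,-1}}$ in each $U_{k0}$, and no other components. Take $|\kappa_j-1|\le T^{-1/2}$ for all $j$.

In the coordinates $\widehat Z_{kj}\xi$, one step of (5.2) on $X_{kj}$ is the map $\exp(\mathcal L_{kj}/T_j)$. Suppose that $\xi_{n_j}$ consists of positive real components $\sqrt{b_{kj}}\in U_{kj}$. Then $\xi_{n_j+m}=\xi^j(m/T_j)$ for $0\le m\le T_j$, where

$$\xi^j(t)=\bigoplus_k\sqrt{\kappa_j\lambda_{kj}b_{kj}}\;\widehat Z_{kj}^{-1}e^{t\mathcal L_{kj}}e_1. \tag{5.13}$$

By Lemma 5.2, $\xi_{n_{j+1}}$ has the same form, with $b_{k,j+1}=\varsigma_{kj}^2\kappa_j\lambda_{kj}b_{kj}$. So (5.13) holds in every phase.

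We have $\sum_j1/T_j=O(1/T)$, and the factors $\kappa_j$ are common to all chains. It follows from (5.8) and (5.11) that

$$\frac{\lambda_{kj}b_{kj}}{\sum_{k'}\lambda_{k'j}b_{k'j}}=w_{kj}\big(1+O(1/T)\big), \tag{5.14}$$

uniformly in $j$ and in the choice of the $\kappa$'s.

Let $\varrho_j(t)=\|\xi^j(t)\|_{M^{(j+1)}}^2/\|\xi^j(t)\|_{M^{(j)}}^2$. This function depends only on $\kappa_0,\dots,\kappa_{j+1}$, and it does so continuously. The three planes of $X_{kj}$ lie in different blocks of $M^{(j+1)}$, and $H_f$ has unit diagonal. Hence (5.6), (5.10), (5.11) and (5.14) give

$$\|\varrho_j-\bar\varrho_j\|_{C^1[0,1]}=O(T^{-1/2}), \tag{5.15}$$

$$\varrho_j(t)=\kappa_{j+1}q_{j+1}+O(1/T)\qquad(1-2/T_j\le t\le1). \tag{5.16}$$

Set $\kappa_0=1-T^{-1/2}$. By (5.16) and the intermediate value theorem, for large $T$ we can choose $\kappa_1,\kappa_2,\dots$ successively in the permitted interval so that

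$$\varrho_j\Big(1-\frac{\ell+1/2}{T_j}\Big)=q_{j+1}. \tag{5.17}$$

By (5.12), (5.15) and periodicity, there are $c>0$ and $t_0\in(0,1/2)$ such that, for large $T$ and all $j$,

- $\varrho_j'\ge c$ on $[0,t_0]$;
- $\varrho_j\ge q_{j+1}+c$ on $[t_0,1-t_0]$;
- $\varrho_j'\le-c$ on $[1-t_0,1]$;
- $\varrho_j\le1/q_j+3\delta_0/4$ on $[0,1]$.

In particular, (5.17) gives $\varrho_j(1)\le q_{j+1}-c/(2T_j)$. For $j\ge1$ it follows that

$$\varrho_j(0)=1/\varrho_{j-1}(1)\ge1/q_j+c/T_j\ge q_{j+1}+c/T_j.$$

The same bound holds for $j=0$, because $\varrho_0(0)=(1+O(1/T))/(\kappa_0q_0)$. Altogether,

$$\varrho_j(m/T_j)\ge q_{j+1}+\frac c{T_j}\quad(0\le m<T_j-\ell),\qquad \varrho_j(1-\ell/T_j)\le q_{j+1}-\frac c{T_j}. \tag{5.18}$$

**Step 4. The rule follows the prescribed sequence.** In phase $j$ we have $n+T\asymp T_j$ and $\|\xi_{n+1}-\xi_n\|\le C\|\xi_n\|/T_j$. The sequence $\|\xi_n\|/(n+T)$ therefore changes by a factor $1+O(1/T)$ per step. Since $\max\{|1-\theta|,|1-\theta'|\}<1$, induction in (5.4) gives, for large $T$,

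$$\|\chi_n\|\le C\|\xi_n\|/(n+T).$$

By (5.3), the quotient $\varrho$ for the true residual $R_{n_j+m}$ equals $\varrho_j(m/T_j)+O(T_j^{-2})$. For large $T$, this error is smaller than the margins in (5.18) and smaller than $\delta_0/4$.

The decision at a step $n$ with $n_j<n\le n_{j+1}$ tests the residual with index $m=n-\ell-n_j$. By (5.7), the rule keeps its pair for $n<n_{j+1}$ and switches at $n=n_{j+1}$. By induction, Algorithm 3.1 generates exactly the prescribed sequence.

**Step 5. Proof of (a).** Fix such a $T$. By (5.6) and (5.11), $\|\xi_n\|_{M^{(j)}}^2$ varies by a factor $1+O(1/T_j)$ during phase $j$. At the next switch it is multiplied by $\varrho_j(1)$, which equals $q_{j+1}+O(1/T_j)$ by (5.17). These errors are summable. Thus, in phase $j$,

$$\|R_n\|^2\asymp\|\xi_n\|^2\asymp q^{j/2},\qquad n+1\asymp T_j\asymp g^{-j/2}.$$

This gives $\|R_n\|\asymp n^{-a}$. All frequencies present in $\xi_n$ are $O(1/T_j)$. Hence

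$$\operatorname{dist}(z_n,\mathcal Z)\ge c\|S^{-1}\xi_n\|\ge cT_j\|\xi_n\|\ge cn^{1-a}.$$

**Step 6. Proof of (b).** Now $q<1$. Given $J\ge1$, cut every chain after $U_{kJ}$, and put $M^{(J)}=Z_{kJ}^\top Z_{kJ}$ on that plane. Steps 1–5 apply up to time $n_J$, with constants independent of $J$.

As long as no further switch occurs, the coordinates $\zeta_k=Z_{kJ}\xi|_{U_{kJ}}$ are updated by a map of the form $I-i\omega_{kJ}+O(T_J^{-2})$. So $|\zeta_k|^2$ changes by a factor $1+O(T_J^{-2})$ per step. As in Step 4, $\|\chi_n\|\le C\|\xi_n\|/T_J$. For small $c_1>0$, (5.8), (5.9) and (5.14) show that during the next $c_1T_J^2$ steps,

$$\varrho=1/q_J+O(\delta+\nu)+O(c_1+T^{-1/2}).$$

The constant in the first error term depends only on the sets $I_j^0$. The constant in the second is independent of $T$ and $J$.

Since $q<1$, the number $1/q_J$ is an interior point of the interval in (5.7). Taking $\delta$ and $\nu$ small enough in Step 2, and then $T$ large and $c_1$ small, we conclude that no further switch occurs during these steps. Therefore

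$$\|R_n\|^2\ge c\,q^{J/2}\qquad(0\le n\le c_1T_J^2).$$

Given $N$, take the least $J\ge1$ with $c_1T_J^2\ge N$. Then $g^{-J}\asymp N$, so $q^{J/2}\asymp N^{-a}$, and the dimension is $O(J)=O(\log N)$. Finally, $0\in\mathcal Z$ and $\|z_0\|$ is bounded independently of $J$. The instance is linear and the tested ratio is invariant under scaling, so we may rescale $z_0$ to have norm at most $1$. ∎

## 6 Further discussions

### 6.1 The exact worst-case exponents

**Corollary 6.1.** *Let $\gamma L^2\ge1$, and let the ladder rule and $\alpha$ be as in Theorem 4.1. Then, as $N\to\infty$,*

$$\sup\|R_N\|^2=N^{-\alpha+o(1)},\qquad \sup\operatorname{dist}(z_N,\mathcal Z)=N^{1-\alpha+o(1)}.$$

*The suprema are over all instances, all starting pairs in the list, and all $z_0$ with $\operatorname{dist}(z_0,\mathcal Z)\le1$.*

*Proof.* Combine Theorem 4.1 with Theorem 5.1, applied to neighbors that attain the minimum defining $\alpha$. In part (a), rescale $z_0$ as in Step 6. ∎

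By (3.3), $\alpha<1/2$ for every dead zone, and $\alpha<9/50$ for the dead zone $(4/5,5/4)$. Making the jumps small does not restore the exponent $1$ of fixed parameters.

As an example, take this dead zone with $\gamma=1$, $L^2=1.5$, and the two pairs $(0.7,0.77)$ and $(0.77,0.7)$. Then $\beta=1.21$, $q\approx0.976$ and $\alpha\approx0.113$. Either pair alone gives weak convergence and a squared residual $o(1/N)$. Balancing between them gives a worst-case squared residual of about $N^{-0.113}$, and iterates that can grow like $N^{0.887}$.

### 6.2 The heuristic of Chang, Yang, Bai and Cao

The rule of [4, Section 5.3] has lag $\ell=1$ and dead zone $(4/5,5/4)$. With the constants chosen there, its response to $r_n\le4/5$ is

$$\theta_n=\min\{5\theta_{n-1}/4,\;1.99\},\qquad \eta_n=0.99\Big(2-\frac{\gamma L^2}{2-\theta_n}\Big).$$

Its response to $r_n\ge5/4$ is the same with $\theta$ and $\eta$ interchanged.

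**Corollary 6.2.** *Let $1\le\tau\sigma L^2<4$. There are an admissible pair $p_0$, a linear instance on separable Hilbert spaces, and a point $z_0$ such that Algorithm 3.1 with this rule uses only two pairs, both admissible, and*

$$\inf_n\|R_n\|>0,\qquad \operatorname{dist}(z_n,\mathcal Z)\ge cn\quad\text{for all }n.$$

*Proof.* The function $t\mapsto(2-t/0.99)(2-5t/4)$ decreases from $4$ to $0$ on $[0,8/5]$. Let $t>0$ be the point where it equals $\gamma L^2$. Then $2-5t/4\ge1/2$, so the cap $1.99$ is inactive.

The pairs $p=(t,5t/4)$ and $p'=(5t/4,t)$ form a cycle of the rule. They are admissible because $(2-t)(2-5t/4)>\gamma L^2$. Moreover,

$$\beta(p,p')=25/16=r_+/r_-.$$

Theorem 5.1(a) applies with $a=0$. ∎

For $\gamma L^2=47/30$, for instance, the cycle consists of $(0.66,0.825)$ and $(0.825,0.66)$. The proof works equally for lag zero. So the strict inequality $\beta<r_+/r_-$ in Theorems 4.1 and 4.2 cannot be relaxed to $\beta\le r_+/r_-$.

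Theorem 4.2 also shows how to repair the rule without damping it. One keeps the pairs in a compact admissible set, tests the current residual, and limits each change of $\theta/\eta$ to a fixed factor below $25/16$. The residual then tends to zero on every instance. By Theorem 5.1, these safeguards alone do not ensure bounded iterates.

## 7 Conclusions

We have measured the cost of adapting the parameters of the PDSA with convex combination indefinitely. For ladder rules with lag zero and jumps below $r_+/r_-$, the dead zone alone forces the residual to zero. When $\tau\sigma\|K\|^2\ge1$, the exact rate exponent is given by (3.1), and convergence of the iterates is lost. At the critical jump, which the heuristic of [4] attains from suitable initial pairs, the residual need not vanish either.

Several cases are not settled here.

- The lower bounds assume $\tau\sigma\|K\|^2\ge1$ and a cycle with $\beta\le r_+/r_-$.
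- For lag one, Theorem 5.1 bounds the exponent from above, but we do not know whether that bound is attained.
- The operator $A$ in our examples is not claimed to be a subdifferential, and the examples with unbounded iterates are infinite-dimensional. Better guarantees may hold for convex optimization problems or in a fixed dimension, the setting of the experiments in [4].

## Appendix. Proof of Lemma 5.3

Let $x_0=1/(q\beta)$. Since $q_\uparrow>\underline\lambda$ and $q_\downarrow>1/\overline\lambda$, we have $x_0<\underline\lambda/q_\uparrow<1$. So there is $\vartheta\in(0,1)$ with $1-\vartheta+\vartheta x_0=\underline\lambda/q_\uparrow$. For $x>0$ define

$$\Lambda_j(x)=q_\uparrow(1-\vartheta+\vartheta x)\quad(j\text{ odd}),\qquad \Lambda_j(x)=\frac{q_\downarrow\,x}{1-\vartheta+\vartheta x}\quad(j\text{ even}).$$

Both functions are strictly increasing, and their product is $qx$. Moreover, $\Lambda_j(x_0)$ is the left endpoint of $I_j$, and $\Lambda_j(1)=q_j\in I_j$. Hence there is $x_1>1$ such that $\Lambda_j(x)\in I_j$ for all $x\in(x_0,x_1)$.

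Choose $x_-\in(x_0,1)$ and an integer $m\ge2$ such that $x_+=x_-^{-1/m}<x_1$. Set

$$g=q\sqrt{x_+x_-},\qquad I_j^0=\{\Lambda_j(x_-),\Lambda_j(x_+)\}.$$

Then $\sqrt{q/\beta}<g<1$, and $g\to\sqrt{q/\beta}$ as $x_-\to x_0$ and $m\to\infty$.

For an integer $h\ge1$, let $\bar k=(m+1)h$. Define a $\bar k$-periodic sequence by

$$(a_l,a_l')=\begin{cases}(x_+,x_+),&1\le l\le h,\\ (x_-,x_-),&h<l\le2h,\\ (x_+,x_-),&2h<l\le\bar k.\end{cases}$$

Define positive sequences by

$$\bar w_l=a_l\bar w_{l-1},\qquad \bar f_l=\bar f_{l-1}\sqrt{a_la_l'/(x_+x_-)}.$$

Both are $\bar k$-periodic, since $x_+^{mh}x_-^h=1$ and the factors for $\bar f$ on the first two ranges cancel. Normalize them by $\sum_{l=1}^{\bar k}\bar w_l=1$ and $\bar f_0=1$. Then $\bar f_l\ge1$ for all $l$, and

$$\bar f_l=1,\qquad \bar w_l\le\bar w_{\bar k}=x_+^{-h}\bar w_h\le x_+^{-h}\qquad(2h\le l\le\bar k). \tag{A.1}$$

The chains are cyclic shifts of this pattern. For $1\le k\le\bar k$, $l\in\mathbb Z$ and $j\in\{2l-1,2l\}$, put

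$$\lambda_{kj}=\Lambda_j(a_{k+l}),\qquad \lambda'_{kj}=\Lambda_j(a'_{k+l}),$$

$$w_{k,2l}=\bar w_{k+l},\qquad w_{k,2l-1}=(1-\vartheta)\bar w_{k+l-1}+\vartheta\bar w_{k+l},$$

$$f_{k,2l}=C_0\bar f_{k+l},\qquad f_{k,2l-1}=f_{k,2l-2}\sqrt{\lambda_{k,2l-1}\lambda'_{k,2l-1}/g}.$$

The first two identities in (5.8) follow by substitution. The third holds by definition for odd $j$. For even $j$ it follows from

$$f_{k,2l}^2/f_{k,2l-2}^2=q^2a_{k+l}a'_{k+l}/g^2.$$

Consecutive values of $w_{kj}$, and of $f_{kj}$, differ by factors that are bounded independently of $h$. We can therefore choose $C_0$, independently of $h$, so that all $f_{kj}\ge f_0$.

Finally, $\lambda_{kj}\ne\lambda'_{kj}$ only if $k+l$ is congruent modulo $\bar k$ to an index in $(2h,\bar k]$. By (A.1), the sum in (5.9) is at most $C(m+1)h\,x_+^{-h}$, with $C$ independent of $h$. This is at most $\delta$ for large $h$. ∎
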